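\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Last Iterate of the Constrained Gradient Method\\ for Strongly Monotone Variational Inequalities:\\ A Sharp Threshold for Multiplier-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

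\begin{abstract}
For strongly monotone variational inequality (VI) problems with smooth convex constraints, a linearly weighted average of the iterates of the constrained gradient method (CGM) has Minty gap $\cO(1/T)$, with constants that involve no Lagrange multipliers. We determine when the averaging can be dropped. For Lipschitz operators with condition number $\kappa\le\sqrt2$ and the standard parameters, the last iterate has a multiplier-free rate $\cO(\log T/T)$. For every $\kappa>\sqrt2$ it has no such rate at all. With an affine operator on $\R^5$ and a number of constraints independent of $T$, its gap can exceed a fixed constant at any given large $T$. On a single instance without a constraint qualification, the gap can decay arbitrarily slowly. These lower bounds hold for all prescribed step sizes that are sufficiently small, vanishing and nonsummable. With the standard parameters they extend to suffix averaging and to the weights $t^q$ for every $q>1$, so the linear weights are critical. More generally, we characterize the limiting weight distributions that give a multiplier-free rate for every $\kappa$. For affine constraints and Lipschitz operators, the last iterate has rate $\cO(1/T)$ at every $\kappa$.
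\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 90C33, 65K15, 90C60

\section{Introduction}\label{sec:intro}

Consider the variational inequality (VI) problem of finding $x^*\in\cC$ such that
\begin{equation}\label{eq:vi}
\ip{F(x^*)}{x^*-x}\le0\quad\forall x\in\cC:=\{x\in\R^n\mid g_i(x)\le0,\ i\in[m]\},
\end{equation}
where $F$ is strongly monotone and the $g_i$ are convex with Lipschitz gradients. The constrained gradient method (CGM) avoids projections onto $\cC$. It was introduced for minimization by Muehlebach and Jordan \cite{MJ22} and carried over to VIs by Zhang, He and Muehlebach \cite{ZHM25}. In the form studied by Zhou, Chen, Ma and Yang \cite{ZCMY25}, it reads
\begin{equation}\label{eq:cgm}
\begin{gathered}
x^{t+1}=x^t+\eta_tv^t,\qquad v^t=\mathop{\arg\min}_{v\in V_\alpha(x^t)}\|v+F(x^t)\|^2,\\
V_\alpha(x)=\{v\mid \alpha g_i(x)+\ip{\nabla g_i(x)}{v}\le0\text{ for all $i$ with }g_i(x)>0\}.
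\end{gathered}
\end{equation}
Optimality is measured by the Minty gap $\cG(z)=\max_{x\in\cC}\ip{F(x)}{z-x}$. The main attraction of CGM over primal-dual methods is that its guarantees are \emph{multiplier-free}: they hold whether or not Lagrange multipliers exist, and regardless of their size.

\medskip
\begin{mdframed}
\textbf{Results adapted from \cite{ZCMY25}} (Lemma 4.1 and Theorems 3.1, 4.1 and 4.2 there). Let $\cC\neq\varnothing$ and let the $g_i$ be convex and $\ell_g$-smooth. Let $F$ be continuous and $\mu$-strongly monotone with
\begin{equation}\label{eq:relaxed}
\|F(x)-F(y)\|^2\le\ell_F^2\|x-y\|^2+B\quad\forall x,y\in\R^n.
\end{equation}
Put $\kappa=\ell_F/\mu$ and $c=8\kappa^2$. Run \eqref{eq:cgm} with the \emph{standard parameters} $\alpha=\mu$ and $\eta_t=1/(\mu(t+c))$. Let $\bar x^T$ be the average of $x^0,\dots,x^{T-1}$ with weights proportional to $t+c-1$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
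\item $\|x^t-x^*\|\le C_3$, $\|v^t\|\le C_4$ and $[g_i(x^t)]_+=\cO(\log(t+2)/(t+1))$;
\item $\cG(\bar x^T)=\cO(1/T)$;
\item $x^t\to x^*$.
\end{enumerate}
The constants depend only on $\mu$, $\ell_F$, $B$, $\ell_g$ and on upper bounds for $\|x^0-x^*\|$, $\|F(x^*)\|$, $g_i(x^0)$, and $\|\nabla g_i\|$ on the ball of radius $C_3$ about $x^*$. If $F$ is the gradient of a smooth strongly convex function and $c=\kappa$ is used instead, then the last iterate satisfies $\cG(x^t)=\cO(1/t)$.
\end{mdframed}
\medskip

These results give no rate for the last iterate of a VI. That is the quantity plotted in \cite[Section 6.2]{ZCMY25}, and one would expect it to be close to $1/t$. The iterates converge, their constraint violation decays at that rate up to a logarithm, and the gradient case needs no averaging. For projected subgradient methods on strongly convex problems, the usual averaging rules all attain $\cO(1/T)$ and the last iterate loses only a logarithm (Appendix~\ref{app:related}).

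The closest later work is that of Yao, Jolaoso, Shehu and Yao \cite{YJSY26}. They run CGM with $\alpha=2\mu$, $\eta_t=1/(\mu(t+1))$ and two safeguards, and announce an $\cO(1/T)$ last-iterate rate for strongly monotone problems. The estimate $\|x^t-x^*\|^2=\cO(1/t)$ in the proof of their Lemma 2.6 uses $\mu\|x^t-x^*\|^2\le\ip{F(x^t)}{x^t-x^*}$, which can be false when $x^t\notin\cC$. Remark~\ref{rem:variants} shows that their method has no last-iterate rate under the hypotheses of that lemma. We make no claim about their method under their additional linear independence assumption.

\paragraph{Motivation and contributions.}
We ask how far the weights in (b) can be shifted toward the last iterate, and whether (c) can be made quantitative. Both questions have sharp answers.
\begin{enumerate}[label=(\roman*)]
\item \emph{The last iterate.} Let $\kappa>1$ and use the standard parameters. The Minty gap of the last iterate has a multiplier-free rate if and only if $B=0$ and $\kappa\le\sqrt2$, and it is then $\cO(\log t/t)$. Otherwise its worst-case value stays above a positive constant, even among instances with a strictly feasible starting point. On one fixed instance without a constraint qualification, it can then decay arbitrarily slowly. The lower bounds hold for every $\alpha>0$ and all prescribed, vanishing, nonsummable step sizes below $\min\{1/\alpha,1/\ell_F\}$.

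\item \emph{Averaging.} With the standard parameters and $\kappa>\sqrt2$, the weights $(t+1)^q$, $q\ge0$, give a multiplier-free rate if and only if $q\le1$, and suffix averaging gives none. Among prescribed rules whose weights have a limiting distribution, those that work for every $\kappa$ are exactly the ones that are asymptotically mixtures of the averages $\bar x^{\lceil yT\rceil}$, $0<y\le1$.

\item \emph{What the obstruction needs.} For $B=0$, the standard parameters and every $\kappa$, the last iterate has gap $\cO(1/t)$ if the constraints are affine. It has gap $\cO((1+\Lambda)\log^2t/t)$ if there is a Lagrange multiplier of $\ell_1$-norm $\Lambda$.
\end{enumerate}
Our operator is built on the planar example of \cite[Remark 4.2]{ZCMY25}, which is used there to show that VIs call for different step sizes than minimization.

\paragraph{Organization.}
Section~\ref{sec:pre} contains definitions and two lemmas. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the complementary upper bounds and the resulting characterizations. Section~\ref{sec:conclusion} concludes.

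\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
We identify $\R^2$ with $\mathbb C$ when convenient, so that $\ip{p}{w}=\operatorname{Re}(\overline{p}\,w)$, and write $\iu$ for the imaginary unit. Dividing $F$ and $\alpha$ by $\mu$ and multiplying each $\eta_t$ by $\mu$ does not change the iterates. We therefore take $\mu=1$ and $\ell_F=\kappa$ from now on.

Let $\cP(\kappa,B)$ be the class of instances $(F,g_1,\dots,g_m,x^0)$, with any $n$ and $m$, such that
\begin{itemize}[itemsep=0pt]
\item $F$ is continuous, $1$-strongly monotone and satisfies \eqref{eq:relaxed};
\item each $g_i$ is convex, $1$-Lipschitz and $1$-smooth;
\item $x^0\in\cC$ and $\|F(x^0)\|\le2$.
\end{itemize}
On this class $\|x^0-x^*\|^2\le\ip{F(x^0)}{x^0-x^*}$, so $\|x^0-x^*\|\le2$ and $\|F(x^*)\|\le2+\sqrt{4\kappa^2+B}$. Hence the constants in the results quoted above depend only on $\kappa$ and $B$.

\paragraph{Output rules and optimality measures.}
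An \emph{output rule} consists of weights $\theta^T_t\ge0$ with $\sum_{t=0}^T\theta_t^T=1$, chosen independently of the instance. It returns $\hat x^T=\sum_{t=0}^T\theta_t^Tx^t$. Put
\[
\xi_t^T=\exp\Big(-\sum_{r=t}^{T-1}\eta_r\Big)\in(0,1].
\]
The rule has \emph{profile} $\nu$, a probability measure on $(0,1]$, if the measures with mass $\theta^T_t$ at $\xi_t^T$ converge weakly to $\nu$ as $T\to\infty$. For the standard parameters, comparison with an integral gives $\frac{t+c-1}{T+c-1}\le\xi_t^T\le\frac{t+c}{T+c}$. In that case $\nu$ is simply the limiting distribution of $t/T$, and it does not depend on $\kappa$.

\begin{definition}[Two kinds of profile]
A profile $\nu$ is \emph{sublinear} if it has a density $\xi\chi(\xi)$ with $\chi$ nonincreasing. It has \emph{short memory} if $\liminf_{\xi\downarrow0}\nu((0,\xi])/\xi^2=0$.
\end{definition}

A sublinear profile satisfies $\nu((0,\xi])\ge\chi(\xi)\xi^2/2$, so the two properties exclude each other. The profile of the last iterate is the unit mass at $1$, which has short memory. Under the standard parameters, so does the profile of a suffix average, that is, the mean of the last $\lceil yT\rceil$ iterates for a fixed $y\in(0,1)$. Weights proportional to $(t+1)^q$, $q\ge0$, give the density $(q+1)\xi^q$. This is sublinear for $q\le1$ and has short memory for $q>1$. The density for $\bar x^T$ is $2\xi$.

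\begin{definition}[Rate and failure]\label{def:fail}
An output rule \emph{has a rate} on $\cP(\kappa,B)$ if $\sup_{\cP(\kappa,B)}[\cG(\hat x^T)]_+\to0$ as $T\to\infty$. It \emph{fails} on $\cP(\kappa,B)$ if there are an operator $F$ on $\R^5$, a point $x^0$, an integer $m$ and a constant $c_0>0$ for which both of the following hold.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item For every sufficiently large $T$, there is an instance $(F,g_1,\dots,g_m,x^0)\in\cP(\kappa,B)$ with $\max_ig_i(x^0)<0$ and $\cG(\hat x^T)\ge c_0$.
\item For every sequence $\varepsilon_T\to0$, there is an instance $(F,g_1,\dots,g_m,x^0)\in\cP(\kappa,B)$ with $\cG(\hat x^T)\ge\varepsilon_T$ for infinitely many $T$.
\end{enumerate}
\end{definition}

\paragraph{Useful lemmas.}
The first lemma is the optimality condition for $v^t$, tested at the two points of $V_\alpha(x^t)$ given by \cite[Lemmas 2.1 and 2.2]{ZCMY25}.

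\begin{lemma}\label{lem:velocity}
For all $x\in\cC$, we have $\ip{v^t+F(x^t)}{v^t+\alpha(x^t-x)}\le0$ and $\ip{v^t+F(x^t)}{x^t-x}\le0$.
\end{lemma}
\begin{proof}
If $g_i(x^t)>0$, convexity gives $\ip{\nabla g_i(x^t)}{x-x^t}\le-g_i(x^t)<0$. So $\alpha(x-x^t)$ and $v^t+x-x^t$ lie in $V_\alpha(x^t)$. Substitute them for $v$ in $\ip{v^t+F(x^t)}{v^t-v}\le0$.
\end{proof}

The set $V_\alpha(x)$ depends on each linearization only up to a positive factor. The second lemma uses this freedom to produce a smooth convex function with prescribed linearizations. Inequality \eqref{eq:interp} in its proof is the interpolation condition of \cite{THG17,AM17}.

\begin{lemma}\label{lem:interp}
Let $A_1,A_2,\dots$ be a finite or infinite sequence of affine functions on $\R^n$, and let $Y,X_1,X_2,\dots$ be nonempty finite sets. Suppose that, for each $i$,
\[
A_i>0\text{ on }X_i,\qquad \sup\Big\{A_i(x):x\in Y\cup\bigcup\nolimits_{k>i}X_k\Big\}<0.
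\]
Then there are numbers $\gamma_i>0$ and a convex, $1$-Lipschitz, $1$-smooth function $g$ such that $g=\gamma_iA_i$ and $\nabla g=\gamma_i\nabla A_i$ on $X_i$. On $Y$, we have $g<0$ if the sequence is finite, and $g=0$ and $\nabla g=0$ otherwise.
\end{lemma}
\begin{proof}
Write $G_i=\gamma_i\nabla A_i$. Choose $\gamma_1,\gamma_2,\dots$ in turn, each so small that $\|G_i\|+\gamma_i|A_i(0)|\le1/i$ and
\begin{align*}
\|G_i\|^2&\le\tfrac12\gamma_iA_i&&\text{on }X_i,\\
\gamma_iA_i+\|G_i\|^2&<0&&\text{on }Y\cup\textstyle\bigcup_{k>i}X_k,\\
\gamma_iA_i+\|G_i\|^2&\le\tfrac12\gamma_kA_k&&\text{on }X_k,\text{ for all }k<i.
\end{align*}
This is possible because $\|G_i\|^2$ is quadratic in $\gamma_i$ and the last line involves finitely many points. For $x\in X_i$ and $k\ne i$, these conditions give $\gamma_kA_k(x)+\|G_k\|^2\le\frac12\gamma_iA_i(x)\le\gamma_iA_i(x)-\|G_i\|^2$. Hence
\begin{equation}\label{eq:interp}
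\gamma_kA_k(x)+\tfrac12\|G_k-G_i\|^2\le\gamma_iA_i(x).
\end{equation}

The function $\tilde g=\sup_k(\gamma_kA_k+\frac12\|G_k\|^2)$ is finite, convex and $1$-Lipschitz. Its Moreau envelope $g(x)=\min_y\{\tilde g(y)+\frac12\|x-y\|^2\}$ is convex, $1$-Lipschitz and $1$-smooth. Let $x\in X_i$ and $y=x-G_i$. The $k$th term of the supremum at $y$ equals $\gamma_kA_k(x)+\frac12\|G_k-G_i\|^2-\frac12\|G_i\|^2$, which is largest for $k=i$ by \eqref{eq:interp}. Thus $x-y=G_i\in\partial\tilde g(y)$, so $y$ attains the minimum. This gives $g(x)=\gamma_iA_i(x)$ and $\nabla g(x)=G_i$.

On $Y$ every term of the supremum is negative, and $g\le\tilde g$. This settles the finite case. In the infinite case the terms tend to zero pointwise, so $\tilde g\ge0$ and $g\ge0$ everywhere. The points of $Y$ are then minimizers of $g$ with value zero.
\end{proof}

\section{Lower Bounds for CGM on Strongly Monotone VIs}\label{sec:lower}

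The results of this section hold under the following assumption, which the standard parameters satisfy whenever $\kappa>1$.

\begin{assumption}\label{ass:steps}
We have $\kappa>1$ and $\alpha>0$. The step sizes are fixed in advance and satisfy $0<\eta_t<\min\{1/\alpha,1/\kappa\}$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.
\end{assumption}

Write $x=(z,u)\in\R^5$, with $z=(s,w)\in\R\times\mathbb C$ and $u\in\R^2$. For a parameter $\omega>1$, put $a=1+\iu\omega$ and
\begin{equation}\label{eq:F}
F_0(s,w)=(1+s,\ aw),\qquad F(z,u)=(F_0(z),\ u_1,\ \kappa u_2),\qquad z^0=0,\quad u^0=(1,1/\kappa).
\end{equation}
This operator is $1$-strongly monotone, $\|F(x^0)\|=\sqrt3$, and $F$ is $\kappa$-Lipschitz if $\omega=\sqrt{\kappa^2-1}$. For this choice, $\omega>1$ means exactly $\kappa>\sqrt2$. The origin will always be feasible, so
\begin{equation}\label{eq:height}
\cG(\hat x^T)\ge\ip{F(0)}{\hat x^T}=\sum\nolimits_t\theta_t^Ts^t.
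\end{equation}
Our task is therefore to make the height $s^t$ positive at the times that the output rule favors. We first show that fixed smooth constraints can switch half-spaces on and off at will, using $u$ as a clock. We then choose tilted half-spaces that convert the rotation of $w$ into height.

A \emph{cut} is an affine function $h$ on $\R\times\mathbb C$ with $h(0)<0$. Step $t$ of a sequence $\{z^t\}$ is \emph{free} if $z^{t+1}=z^t-\eta_tF_0(z^t)$. It \emph{uses the cut} $h$ if $h(z^t)>0$ and
\begin{equation}\label{eq:cutstep}
z^{t+1}=z^t+\eta_t\mathop{\arg\min}\nolimits_v\big\{\|v+F_0(z^t)\|^2:\ \alpha h(z^t)+\ip{\nabla h}{v}\le0\big\}.
\end{equation}

\begin{lemma}[Realization of a Sequence of Cuts]\label{lem:realize}
Let Assumption~\ref{ass:steps} hold and let $2\le N\le\infty$. Let $\{z^t\}$ be a sequence of $N$ steps with $z^0=0$, and with $z^t\to0$ if $N=\infty$. Let $U_{j,k}$, for $j\in[m]$ and $k=1,2,\dots$, be disjoint finite (possibly empty) subsets of $\{t:1\le t<N\}$. Suppose that every step in $U_{j,k}$ uses the same cut $h_{j,k}$, that all remaining steps are free, and that
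\begin{equation}\label{eq:later}
h_{j,k}(z^t)<0\quad\text{whenever }t\in U_{j,k'}\text{ and }k'>k.
\end{equation}
Then there are convex, $1$-Lipschitz, $1$-smooth functions $g_1,\dots,g_m$ on $\R^5$ such that the first $N$ steps of CGM applied to \eqref{eq:F} have $z$-components $z^t$. They are nonpositive at $0$ and $x^0$, and negative there if $N<\infty$.
\end{lemma}
\begin{proof}
\emph{The clock.} Let $u^{t+1}=((1-\eta_t)u_1^t,(1-\kappa\eta_t)u_2^t)$ and $x^t=(z^t,u^t)$. Both coordinates of $u^t$ are positive and tend to zero, and $\beta_r=\kappa u_2^r/u_1^r$ is strictly decreasing in $r$. Fix $t\ge1$ and $\beta\in(\beta_t,\beta_{t-1})$, and put $\varphi(u)=\beta u_1-u_2$. Then
\[
\varphi(u^r)-\varphi(u^{r+1})=\eta_ru_1^r(\beta-\beta_r).
\]
So $\varphi(u^r)$ increases strictly until $r=t$ and then decreases strictly to $\varphi(0)=0$. Subtract from $\varphi$ a constant strictly between $\max\{\varphi(u^{t-1}),\varphi(u^{t+1})\}$ and $\varphi(u^t)$. The result is an affine function $\phi_t$ with
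\begin{equation}\label{eq:mask}
\phi_t(u^t)>0,\qquad\sup\nolimits_{r\ne t}\phi_t(u^r)<0,\qquad\phi_t(0)<0.
\end{equation}

\emph{The constraints.} Fix $j$. We apply Lemma~\ref{lem:interp} with $Y=\{0,x^0\}$ and two kinds of pairs $(A_i,X_i)$. The \emph{cut pairs} are $(h_{j,k},\{x^t:t\in U_{j,k}\})$ for the nonempty $U_{j,k}$. The \emph{clock pairs} are $(\phi_t,\{x^t\})$ for the times $1\le t<N$ outside $\bigcup_kU_{j,k}$.

To order them, choose $N_1<N_2<\cdots$ such that $h_{j,k}(z^t)\le h_{j,k}(0)/2$ for $N_k\le t<N$. This is possible because either $z^t\to0$ or $N<\infty$. List the clock pairs with $t<N_1$, then cut pair $1$, then the clock pairs with $N_1\le t<N_2$, then cut pair $2$, and so on. The hypothesis of Lemma~\ref{lem:interp} holds for clock pairs by \eqref{eq:mask}. For cut pair $k$, we have $h_{j,k}\le h_{j,k}(0)/2$ on $Y$ and at all times $t\ge N_k$. The finitely many other points listed after it are covered by \eqref{eq:later}. Let $g_j$ be the resulting function.

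\emph{The iterates.} Step $0$ of CGM is free because $x^0$ is feasible. For $1\le t<N$, all constraints are violated at $x^t$. If $t\in U_{j,k}$, the linearization of $g_j$ at $x^t$ is a positive multiple of $h_{j,k}$. Every other linearization is a positive multiple of $\phi_t$. If these others are omitted, the quadratic program in \eqref{eq:cgm} separates in $z$ and $u$, and its solution is $(x^{t+1}-x^t)/\eta_t$. This vector also satisfies the omitted inequalities, because
\[
\alpha\eta_t\phi_t(u^t)+\ip{\nabla\phi_t}{u^{t+1}-u^t}=\phi_t(u^{t+1})-(1-\alpha\eta_t)\phi_t(u^t)<0.
\]
Hence it equals $v^t$, and the claim follows by induction on $t$.
\end{proof}

We next describe the curve that the iterates will follow. Put $\vartheta=\frac12\sqrt{\omega^2-1}$ and $L_0=\pi/\vartheta$. Let $\rho(\tau)=e^{-\tau/2}\sin(\vartheta\tau)$ on $[0,L_0]$ and $\rho=0$ elsewhere. With dots denoting right derivatives,
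\begin{equation}\label{eq:osc}
\ddot\rho+\dot\rho+\tfrac14\omega^2\rho=0.
\end{equation}
Nonzero solutions of this linear equation can vanish twice only if $\omega>1$, and this is where the threshold comes from. Define
\[
W=-\rho(\dot\rho+\rho),\qquad w_\circ=\rho\,e^{-\iu\omega\tau/2},\qquad p_\circ=-\dot w_\circ-aw_\circ=-\big(\dot\rho+\rho+\tfrac12\iu\omega\rho\big)e^{-\iu\omega\tau/2}.
\]
The function $W$ is Lipschitz and vanishes outside $(0,L_0)$. Using $\dot w_\circ=(\dot\rho-\frac12\iu\omega\rho)e^{-\iu\omega\tau/2}$ and \eqref{eq:osc}, we find
\begin{equation}\label{eq:identities}
\ip{p_\circ}{w_\circ}=W,\qquad\ip{p_\circ}{\dot w_\circ}=-\dot\rho^2-\rho\dot\rho+\tfrac14\omega^2\rho^2=\dot W.
\end{equation}

\begin{lemma}[One Loop at Scale $\sigma$]\label{lem:loop}
Let Assumption~\ref{ass:steps} hold, and fix $\delta>0$ and $L\ge L_0$. There are $\epsilon\in(0,1)$, $K>0$ and $p_1,\dots,p_M\in\mathbb C$, depending only on $\omega,\alpha,\delta,L$, with the following property. Suppose that $0<\sigma\le\epsilon$, that $\eta_t\le\epsilon$ for $t\ge t_0$, and that $z^{t_0}$ satisfies $|s^{t_0}/\sigma^2+2\delta|+|w^{t_0}|/\sigma\le\epsilon$. Put $\tau_t=\sum_{r=t_0}^{t-1}\eta_r$ and $t_1=\min\{t:\tau_t\ge L\}$. Then the sequence can be continued up to $z^{t_1}$, each step using one of the cuts
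\[
h_j^\sigma(s,w)=\sigma\ip{p_j}{w}-s-\delta\sigma^2,\qquad j\in[M],
\]
so that $-2\delta<s^{t_1}/\sigma^2<-\delta$ and
\begin{equation}\label{eq:loop}
s^t/\sigma^2\ge W(\tau_t)-3\delta,\qquad|s^t|\le K\sigma^2,\qquad|w^t|\le K\sigma\qquad(t_0\le t\le t_1).
\end{equation}
\end{lemma}
\begin{proof}
Use the scaled variable $y=(\hat s,\hat w)=(s/\sigma^2,w/\sigma)$. For $p\in\mathbb C$, define
\[
H_p(y)=\ip{p}{\hat w}-\hat s-\delta,\qquad\Phi_p(y)=\big(\alpha H_p(y)-\ip{p}{a\hat w+p},\ -a\hat w-p\big).
\]
The cut $h=\sigma^2H_p$ has gradient $(-1,\sigma p)$ with respect to $z$. The minimizer in \eqref{eq:cutstep} is $v=-F_0(z)-\zeta\nabla h$, where
\[
\zeta=\frac{[\alpha h(z)-\ip{\nabla h}{F_0(z)}]_+}{\|\nabla h\|^2}=\frac{\big[1+\sigma^2(\alpha H_p(y)+\hat s-\ip{p}{a\hat w})\big]_+}{1+\sigma^2|p|^2}.
\]
For $p$ and $y$ in a bounded set and small $\sigma$, we have $\zeta=1+\cO(\sigma^2)>0$, so the inequality in \eqref{eq:cutstep} is tight. The components of $v$ therefore satisfy $v_w/\sigma=-a\hat w-\zeta p$ and $v_s/\sigma^2=\alpha H_p(y)+\ip{p}{v_w/\sigma}$. Thus \eqref{eq:cutstep} becomes
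\begin{equation}\label{eq:euler}
y^{t+1}=y^t+\eta_t\big(\Phi_p(y^t)+\cO(\sigma^2)\big).
\end{equation}

By \eqref{eq:identities}, the curve $y_\circ(\tau)=(W(\tau)-\delta-\delta e^{-\alpha\tau},\,w_\circ(\tau))$, $\tau\ge0$, satisfies
\[
y_\circ(0)=(-2\delta,0),\qquad H_{p_\circ}(y_\circ)=\delta e^{-\alpha\tau},\qquad\dot y_\circ=\Phi_{p_\circ}(y_\circ).
\]
It is continuous, and it is smooth on each of $[0,L_0]$ and $[L_0,L+1]$. Let $p_1,\dots,p_M$ be an $\epsilon$-net of the bounded set $p_\circ([0,L])$. At step $t$, apply formula \eqref{eq:cutstep} with a net point $p^t$ within $\epsilon$ of $p_\circ(\tau_t)$.

Put $e_t=\|y^t-y_\circ(\tau_t)\|$, so that $e_{t_0}\le\epsilon$. Below, $K_1,K_2,K_3$ depend only on $\omega,\alpha,\delta,L$. Since $\Phi_p(y)$ is locally Lipschitz in $(p,y)$, equation \eqref{eq:euler} and Taylor's formula for $y_\circ$ give
\[
e_{t+1}\le(1+K_1\eta_t)e_t+K_1\epsilon\eta_t
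\]
as long as $e_t\le1$. An additional term $K_1\epsilon$ is needed if $\tau_t<L_0<\tau_{t+1}$, which happens at most once. Since $\tau_{t_1}\le L+1$, induction gives $e_t\le K_2\epsilon\le1$ for $t_0\le t\le t_1$ when $\epsilon$ is small.

It follows that $H_{p^t}(y^t)\ge\delta e^{-\alpha L}-K_3\epsilon$ for $t_0\le t<t_1$. For small $\epsilon$ this is positive, so each step does use its cut. The bounds \eqref{eq:loop} hold once $K_2\epsilon\le\delta$. Finally, the first coordinate of $y_\circ(\tau_{t_1})$ lies in $[-\delta-\delta e^{-\alpha L},-\delta-\delta e^{-\alpha(L+1)}]$, a compact subset of $(-2\delta,-\delta)$. This gives the bounds on $s^{t_1}$ for small $\epsilon$.
\end{proof}

If the loop starts $\tau$ units of accumulated step size before the horizon, an output rule with profile $\nu$ sees the mean scaled height
\[
J(\tau)=\int W(\tau+\log\xi)\,\nu(d\xi),
\]
up to an error of order $\delta$. The next lemma shows when this can be made positive.

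\begin{lemma}[Timing of the Loop]\label{lem:timing}
If $\nu$ has short memory, then for every $\omega>1$ there is $\tau_*>0$ with $J(\tau_*)>0$. If $\nu$ is not sublinear, the same holds for all sufficiently large $\omega$.
\end{lemma}
\begin{proof}
The function $\psi=e^{2\tau}\rho^2$ is nonnegative, continuously differentiable and supported on $[0,L_0]$, and $W=-\frac12e^{-2\tau}\psi'$. Let $\tilde\nu$ be the image of $\xi^{-2}\nu(d\xi)$ under $\xi\mapsto-\log\xi$. It is a locally finite measure on $\R$, and
\[
J(\tau)=-\tfrac12e^{-2\tau}(\psi*\tilde\nu)'(\tau).
\]
Since $J=0$ on $(-\infty,0]$, a suitable $\tau_*$ exists unless $\psi*\tilde\nu$ is nondecreasing.

The function $\psi*\tilde\nu$ is nonnegative and not identically zero. Moreover,
\[
(\psi*\tilde\nu)(\tau)\le\|\psi\|_\infty\,e^{2\tau}\,\nu\big((0,e^{L_0-\tau}]\big).
\]
If $\nu$ has short memory, the right side has lower limit zero as $\tau\to\infty$. So $\psi*\tilde\nu$ cannot be nondecreasing.

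Now suppose that $\psi*\tilde\nu$ is nondecreasing along a sequence $\omega\to\infty$. Then $L_0\to0$, so $(\psi*\tilde\nu)/\int\psi\to\tilde\nu$ in the sense of distributions. Thus $\tilde\nu$ has a nonnegative distributional derivative, and hence a nondecreasing density $f$. Then $\nu$ has the density $\xi f(-\log\xi)$ and is sublinear.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let Assumption~\ref{ass:steps} hold, and consider an output rule with profile $\nu$. The rule fails on $\cP(\kappa,B)$, in the sense of Definition~\ref{def:fail}, in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\nu$ has short memory and $\kappa>\sqrt2$;
\item $\nu$ is not sublinear and $\kappa$ exceeds a threshold that depends only on $\nu$;
\item $\nu$ is not sublinear and $B>0$.
\end{enumerate}
In cases (i) and (ii) the operator is affine. In particular, the last iterate fails whenever $\kappa>\sqrt2$ or $B>0$.
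\end{theorem}
\begin{proof}
In cases (i) and (ii), take $\omega=\sqrt{\kappa^2-1}$. In case (iii), take $\omega$ large; we modify $F$ for this case at the end. By Lemma~\ref{lem:timing}, there is $\tau_*>0$ with $J_*:=J(\tau_*)>0$. Apply Lemma~\ref{lem:loop} with $\delta=J_*/6$ and $L=\max\{L_0,\tau_*\}+1$. Put $m=M+1$, and add the cut $h_m^\sigma(s,w)=-s-2\delta\sigma^2$.

\emph{One round.} Fix $\sigma\le\epsilon$. Suppose that the sequence has been built up to time $t'$ and that $-1\le s^{t'}<-2\delta\sigma^2$. Suppose also that either $w^{t'}=0$, or $\eta_t\le|a|^{-2}$ for all $t\ge t'$. We first \emph{wait}, using the cut $h_m^\sigma$ at each step. Since $-(1+s)\le0<\alpha h_m^\sigma(z)$, formula \eqref{eq:cutstep} gives
\[
h_m^\sigma(z^{t+1})=(1-\alpha\eta_t)h_m^\sigma(z^t)>0,\qquad w^{t+1}=(1-a\eta_t)w^t.
\]
Also $|1-a\eta_t|^2\le1-\eta_t$ when $\eta_t\le|a|^{-2}$. So we may wait indefinitely, $|s^t|$ and $|w^t|$ do not increase, and $z^t\to(-2\delta\sigma^2,0)$. Fix $t''\ge t'$ such that, at every time $t\ge t''$, the waiting sequence meets the hypotheses of Lemma~\ref{lem:loop} with $t_0=t$, and also $s^t\ge-3\delta\sigma^2$ and $\eta_t\le|a|^{-2}$.

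Given a large $T$, let $t_0$ be the largest index with $\sum_{r=t_0}^{T-1}\eta_r\ge\tau_*$. Then $t_0\to\infty$ as $T\to\infty$. We wait until $t_0$ and then run the loop of Lemma~\ref{lem:loop}. We have $\tau_*\le\tau_T<\tau_*+\eta_{t_0}<L$, so $T<t_1$ and $\tau_T\to\tau_*$. Moreover,
\[
s^t/\sigma^2\ge W(\tau_T+\log\xi_t^T)-3\delta\qquad(t''\le t\le T).
\]
Indeed, for $t\ge t_0$ the argument of $W$ is $\tau_t$ and \eqref{eq:loop} applies. For $t<t_0$ the argument is negative and $W$ vanishes.

The total weight of the times $t<t''$ tends to zero, because $\xi_{t''}^T\to0$ and $\nu$ is a probability measure on $(0,1]$. Since $W$ is bounded and Lipschitz, weak convergence gives $\liminf_T\sum_t\theta_t^Ts^t/\sigma^2\ge J_*-3\delta=J_*/2$. So for every sufficiently large $T$, the round aimed at $T$ achieves
\begin{equation}\label{eq:round}
\sum\nolimits_t\theta_t^Ts^t\ge J_*\sigma^2/3.
\end{equation}

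\emph{Proof of (F1).} Step $0$ is free, so $z^1=(-\eta_0,0)$. Fix $\sigma_1\le\epsilon$ with $2\delta\sigma_1^2<\eta_0$. Perform one round at scale $\sigma_1$, starting at $t'=1$, and stop at $N=t_1$. Let $U_{j,1}$ be the set of steps at which $h_{j,1}=h_j^{\sigma_1}$ was selected, and let $U_{j,k}=\varnothing$ for $k>1$. Lemma~\ref{lem:realize} supplies the constraints. By \eqref{eq:height} and \eqref{eq:round}, property (F1) holds with $c_0=J_*\sigma_1^2/3$.

\emph{Proof of (F2).} Continue with scales $\sigma_{k+1}\le\sigma_k/2$ so small that
\begin{equation}\label{eq:scales}
K\sigma_k\sigma_{k+1}\max\nolimits_j|p_j|+K\sigma_{k+1}^2<\delta\sigma_k^2.
\end{equation}
Perform one round at each scale in turn. Round $k$ ends with $-2\delta\sigma_k^2<s<-\delta\sigma_k^2<-2\delta\sigma_{k+1}^2$, and all subsequent step sizes are at most $|a|^{-2}$. So round $k+1$ can begin there. Aim round $k$ at a horizon $T_k$ so large that \eqref{eq:round} holds and $\varepsilon_{T_k}\le J_*\sigma_k^2/3$.

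Let $U_{j,k}$ be the set of steps of round $k$ at which $h_{j,k}=h_j^{\sigma_k}$ was selected. By \eqref{eq:loop} and the monotonicity during waiting, $z^t\to0$. For $j\le M$, condition \eqref{eq:later} follows from \eqref{eq:loop} and \eqref{eq:scales}. For $j=m$ it holds because $s^t>-2\delta\sigma_k^2$ throughout the waiting phase of every round after the $k$th. Lemma~\ref{lem:realize} with $N=\infty$ now gives a single instance with $\cG(\hat x^{T_k})\ge\varepsilon_{T_k}$ for all $k$.

\emph{The operator in case (iii).} Define $R>0$ by $4R^2\kappa^2/(\kappa^2-1)=B$. In \eqref{eq:F}, replace $aw$ by $w+S(w)$, where
\[
S(w)=\frac{w}{b(w)-\iu/\omega},\qquad b(w)=\sqrt{\big[|w|^2/R^2-\omega^{-2}\big]_+}.
\]
The map $S$ is continuous and $|S|\le R$, with equality wherever $b>0$. Let $S,b$ and $S',b'$ denote the values at $w$ and $w'$. From $w=bS-\iu S/\omega$ we get
\[
\ip{S-S'}{w-w'}=b\ip{S}{S-S'}+b'\ip{S'}{S'-S}\ge0.
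\]
So the new operator is $1$-strongly monotone. It satisfies \eqref{eq:relaxed} because $(|w-w'|+2R)^2\le\kappa^2|w-w'|^2+B$ by Young's inequality. It agrees with \eqref{eq:F} wherever $|w|\le R/\omega$. If we also require $K\sigma_1\le R/\omega$, this region contains the origin and all the iterates above, so both conclusions are unchanged.
\end{proof}

\begin{remark}[Sensitivity of the average $\bar x^T$]
Multiply the standard step sizes by a fixed $\gamma\in(0,1)$, as happens when $\mu$ is overestimated. The profile of $\bar x^T$ then satisfies $\nu((0,\xi])=\xi^{2/\gamma}$, so it has short memory. For $\kappa>\sqrt2$, the average $\bar x^T$ therefore fails, however close $\gamma$ is to $1$.
\end{remark}

\begin{remark}[Other versions of CGM]\label{rem:variants}
The methods in \cite{MJ22,ZHM25,YJSY26} also linearize the constraints with $g_i(x^t)=0$. This makes no difference on our instances. Every $g_j$ is positive at $x^t$ for $1\le t<N$, and at $x^0$ it is either negative or vanishes together with its gradient. We may also add the constraint $\sqrt{1+\|x\|^2}\le D$ with $D$ so large that it is never active. Then $\cC$ is compact, and one constraint has a positive definite Hessian.

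The step sizes $\eta_t=1/(t+1)$ with $0<\alpha\le2$, used in \cite{ZHM25,YJSY26}, need a small change in the first two steps. Take $\sqrt2<\kappa<2$ and $1<\gamma<\kappa$. Use the clock operator $(\gamma u_1,\kappa u_2,u_3)$ on $\R^3$, and let $u^0$ be a small positive multiple of $((1-\gamma)^{-1},(1-\kappa)^{-1},1)$. Then $u^1$ is a positive multiple of $(1,1,0)$. For $t\ge1$ we have $\kappa\eta_t<1$ and $\alpha\eta_t\le1$. Construct $\phi_t$ from the points $u^1,u^2,\dots$ as before, now with $\beta_r=\kappa u_2^r/(\gamma u_1^r)$ and any $\beta>\beta_1$ for $t=1$. Then subtract a large multiple of $u_3$ to make $\phi_t(u^0)<0$. Let steps $0$ and $1$ be free, so that $z^2=(-1,0)$, and start the first round at $t'=2$. The rest of the proof is unchanged, and the last iterate satisfies (F1) and (F2) in $\R^6$.

With the added constraint, these instances satisfy Assumptions 2.1 and 2.2 of \cite{YJSY26}. The projection onto a ball of radius greater than $2D$ used there is never active. Neither is the velocity safeguard, by \cite[Lemma 2.5]{YJSY26}. In view of \eqref{eq:gapdist} below, the distance $\|x^t-x^*\|$ for that method can also decay arbitrarily slowly.
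\end{remark}

\section{Upper Bounds for CGM on Strongly Monotone VIs}\label{sec:upper}

This section shows that the conditions in Theorem~\ref{thm:lower} are sharp. We use the standard parameters $\alpha=1$ and $\eta_t=1/(t+c)$, with $c=8\kappa^2$. For $x\in\cC$, put
\[
\Psi_t(x)=\ip{F(x)}{x^t-x}+\tfrac12\|x^t-x\|^2.
\]
The supremum of $\Psi_t$ over $\cC$ is the merit function of Nesterov and Scrimali \cite{NS11}, and it dominates $\cG(x^t)$.

\begin{lemma}[Recursion for $\Psi_t$]\label{lem:psi}
For every instance in $\cP(\kappa,0)$ and every $x\in\cC$,
\begin{equation}\label{eq:psi}
\Psi_{t+1}(x)\le(1-\eta_t)\Psi_t(x)+\frac{\kappa^2-2}{4}\,\eta_t\|x^t-x\|^2+\frac{\eta_t^2}{2}\|v^t\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $d=x^t-x$ and $\Delta=F(x^t)-F(x)$. Expanding the first inequality of Lemma~\ref{lem:velocity} gives
\begin{align*}
\ip{F(x)+d}{v^t}&\le-\ip{F(x)}{d}-\ip{\Delta}{d}-\|v^t\|^2-\ip{\Delta}{v^t}\\
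&\le-\ip{F(x)}{d}-\|d\|^2+\tfrac14\|\Delta\|^2\le-\Psi_t(x)+\tfrac14(\kappa^2-2)\|d\|^2.
\end{align*}
It remains to note that $\Psi_{t+1}(x)-\Psi_t(x)=\eta_t\ip{F(x)+d}{v^t}+\frac12\eta_t^2\|v^t\|^2$.
\end{proof}

For $\kappa>\sqrt2$, the coefficient $(\kappa^2-2)/4$ in \eqref{eq:psi} equals $\vartheta^2$, the squared frequency of the loop in Section~\ref{sec:lower}.

\begin{theorem}[Last-Iterate Rates]\label{thm:upper}
Run CGM with the standard parameters on an instance in $\cP(\kappa,0)$. The following hold for all $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le\sqrt2$, then $\displaystyle\cG(x^t)\le\frac{(c-1)\|F(x^0)\|^2+C_4^2\log(t+1)}{2(t+c-1)}$.
\item If every $g_i$ is affine, then $\displaystyle\cG(x^t)\le\frac{(c-1)\|F(x^0)\|^2}{2(t+c-1)}$.
\item Suppose that $F(x^*)+\sum_i\lambda_i^*\nabla g_i(x^*)=0$, with $\lambda_i^*\ge0$ and $\lambda_i^*g_i(x^*)=0$. Put $\Lambda=\sum_i\lambda_i^*$. Then $\cG(x^t)=\cO\big((1+\Lambda)\log^2(t+2)/(t+1)\big)$, with a constant depending only on $\kappa$.
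\end{enumerate}
\end{theorem}
\begin{proof}
(i) Drop the middle term on the right of \eqref{eq:psi} and multiply by $t+c$. This gives
\[
(t+c)\Psi_{t+1}(x)\le(t+c-1)\Psi_t(x)+\frac{C_4^2}{2(t+c)}.
\]
By strong monotonicity, $\Psi_0(x)\le\ip{F(x^0)}{x^0-x}-\frac12\|x^0-x\|^2\le\frac12\|F(x^0)\|^2$. Sum the recursion, use $\sum_{r<t}1/(r+c)\le\log(t+1)$, and maximize over $x\in\cC$.

(ii) We use a regularized gap function in the sense of \cite{F92},
\[
E_t=\max_{v\in V_1(x^t)}\big\{-\ip{F(x^t)}{v}-\tfrac12\|v\|^2\big\},
\]
together with the observation of \cite{MJ22} that a constraint with a positive multiplier remains in the next subproblem. The maximum is attained at $v^t$. There are $\lambda_i\ge0$, supported on the violated constraints, such that $v^t=-F(x^t)-\sum_i\lambda_i\nabla g_i$ and $\lambda_i(g_i(x^t)+\ip{\nabla g_i}{v^t})=0$. Thus $E_t=\frac12\|v^t\|^2-\sum_i\lambda_ig_i(x^t)$.

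If $\lambda_i>0$, then $g_i(x^{t+1})=(1-\eta_t)g_i(x^t)>0$. So the same multipliers are dual feasible at time $t+1$, and weak duality gives
\[
E_{t+1}\le\tfrac12\|F(x^{t+1})-F(x^t)-v^t\|^2-(1-\eta_t)\sum\nolimits_i\lambda_ig_i(x^t).
\]
The squared norm is at most $(1-2\eta_t+\kappa^2\eta_t^2)\|v^t\|^2\le(1-\eta_t)\|v^t\|^2$. Hence $E_{t+1}\le(1-\eta_t)E_t$, and clearly $E_0\le\frac12\|F(x^0)\|^2$. For $x\in\cC$, the choice $v=x-x^t\in V_1(x^t)$ and strong monotonicity give $E_t\ge\Psi_t(x)$. The claim follows from $\prod_{r<t}(1-\eta_r)=(c-1)/(t+c-1)$.

(iii) Put $d_t=x^t-x^*$. By convexity, $-\ip{F(x^*)}{d_t}\le\sum_i\lambda_i^*g_i(x^t)\le\Lambda\max_i[g_i(x^t)]_+$. The second inequality of Lemma~\ref{lem:velocity} and strong monotonicity then give
\[
\|d_{t+1}\|^2\le(1-2\eta_t)\|d_t\|^2+2\eta_t\Lambda\max\nolimits_i[g_i(x^t)]_++\eta_t^2C_4^2.
\]
Multiply by $(t+c)(t+c-1)$, insert the feasibility bound (a) from Section~\ref{sec:intro}, and sum. This yields $\|d_t\|^2=\cO((1+\Lambda)\log(t+2)/(t+1))$. Substitute this into \eqref{eq:psi} with $x=x^*$, multiply by $t+c$, and sum again. We obtain $\Psi_t(x^*)\le\cO((1+\Lambda)\log^2(t+2)/(t+1))$.

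Finally, every $x\in\cC$ satisfies $\ip{F(x)}{x^*-x}\le-\|x-x^*\|^2$. Therefore
\begin{equation}\label{eq:gapdist}
\ip{F(x)}{x^t-x}\le\ip{F(x^*)}{d_t}+\kappa\|x-x^*\|\|d_t\|-\|x-x^*\|^2\le\ip{F(x^*)}{d_t}+\tfrac14\kappa^2\|d_t\|^2.
\end{equation}
Since $\ip{F(x^*)}{d_t}\le\Psi_t(x^*)$, the proof is complete.
\end{proof}

\begin{remark}
For the last iterate with $B=0$, part (iii) shows that the multipliers in (F1) must have $\ell_1$-norm $\Omega(T/\log^2T)$. It also shows that the instance in (F2) has no multipliers when $\varepsilon_T$ decays slowly. On all these instances, $\cG(\bar x^T)=\cO(1/T)$ holds with one common constant.
\end{remark}

\begin{theorem}[Sublinear Profiles]\label{thm:sublinear}
With the standard parameters, every output rule with a sublinear profile has a rate on $\cP(\kappa,B)$, for all $\kappa\ge1$ and $B\ge0$.
\end{theorem}
\begin{proof}
Let the profile $\nu$ have density $\xi\chi(\xi)$. Since $\chi$ is nonincreasing, there is a measure $\varpi$ on $(0,1]$ such that $\chi(\xi)=\int_{[\xi,1]}2y^{-2}\varpi(dy)$ for almost every $\xi$. By Fubini's theorem, $\varpi$ is a probability measure. The rule $\bar x^{\lceil yT\rceil}$ has the profile with density $2\xi/y^2$ on $(0,y]$. So the rule $\tilde x^T=\int\bar x^{\lceil yT\rceil}\varpi(dy)$ has profile $\nu$. By convexity of $\cG$, result (b) from Section~\ref{sec:intro} and dominated convergence,
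\[
\cG(\tilde x^T)\le\cO\Big(\int\lceil yT\rceil^{-1}\varpi(dy)\Big)\to0
\]
uniformly on $\cP(\kappa,B)$.

We next compare $\hat x^T$ with $\tilde x^T$. For a unit vector $e$, let $\varphi(\xi_t^T)=\ip{e}{x^t-x^*}$. Extend $\varphi$ affinely in $\log\xi$ between these points, and as a constant below $\xi_0^T$. Then $|\varphi|\le C_3$, and $\varphi$ is $C_4$-Lipschitz in $\log\xi$. Weak convergence of probability measures is uniform over such bounded Lipschitz families. As the two rules have the same profile, $\|\hat x^T-\tilde x^T\|\to0$ uniformly on $\cP(\kappa,B)$.

Finally, $\ip{F(x^*)}{z-x^*}\le\cG(z)\le\frac14\|F(z)\|^2$ for all $z\in\R^n$. So the convex function $\cG$ is uniformly bounded on the ball of radius $C_3+1$ about $x^*$. It is therefore uniformly Lipschitz on the ball of radius $C_3$, which contains $\hat x^T$ and $\tilde x^T$.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:upper}(i) and \ref{thm:sublinear} together give the characterizations stated in the introduction.

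\begin{corollary}[Sharp Thresholds]
Run CGM with the standard parameters.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\kappa>1$ and $B\ge0$. The last iterate has a rate on $\cP(\kappa,B)$ if and only if $B=0$ and $\kappa\le\sqrt2$.
\item Let $\kappa>\sqrt2$ and $B\ge0$. Weights proportional to $(t+1)^q$, $q\ge0$, have a rate on $\cP(\kappa,B)$ if and only if $q\le1$.
\item A rule with profile $\nu$ has a rate on $\cP(\kappa,0)$ for every $\kappa$ if and only if $\nu$ is sublinear. The same criterion applies to each single class $\cP(\kappa,B)$ with $\kappa>1$ and $B>0$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:conclusion}

With the standard parameters and a Lipschitz operator, the multiplier-free guarantee of \cite{ZCMY25} extends to the last iterate, up to a logarithm, exactly when $\kappa\le\sqrt2$. Above this threshold the pointwise convergence theorem cannot be given a multiplier-free rate, and the exponent of the linear weights cannot be raised. Affine constraints, or a bound on the multipliers, restore a last-iterate rate at every condition number.

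Our lower bounds concern CGM with prescribed step sizes and weights. They do not cover adaptive choices or other algorithms. We have not determined how few constraints suffice near $\kappa=\sqrt2$, nor whether the logarithm in Theorem~\ref{thm:upper}(i) is needed at the threshold.

\appendix
\section{Related results on last iterates and averaging}\label{app:related}

For projected subgradient methods on strongly convex functions with bounded subgradients, the rate $\cO(1/T)$ is attained by suffix averaging \cite{RSS12}, by linear weights \cite{LSB12}, and by polynomially growing weights of any fixed degree \cite{SZ13}. With step sizes $1/(\mu t)$, the last iterate has the tight rate $\Theta(\log T/T)$ \cite{SZ13,HLPR19}. For the extragradient method on smooth convex-concave saddle point problems, the last iterate has rate $\Theta(1/\sqrt T)$, against $\cO(1/T)$ for the average \cite{GPDO20}. In these results the choice of output costs a logarithm or a power of $T$. In Theorem~\ref{thm:lower}(i) it costs the entire rate, although the operator is affine and strongly monotone.

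Designing a trajectory first and then fitting smooth convex functions to it is the approach of performance estimation \cite{THG17}. Lemma~\ref{lem:realize} applies it to the constraints, and relies on the invariance of CGM under positive rescaling of each linearization.

\end{document}
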